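\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}

\title{Local minima and exact complexity of Wasserstein barycenters\\ with few unknown supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In D2-clustering, the centroid of $N$ discrete distributions in $\R^d$, each with at most $n$ support points, is sought among the distributions with $m$ support points of unknown locations and weights. We ask how many local minima this nonconvex problem can have, and how hard it is to solve exactly, when $m$ and $d$ are small. For fixed $m\ge 8$ and $d\ge2$, we show that the largest possible number of critical values grows as $(Nn^m)^{\Theta(md)}$, and so does that of locally minimal values. A global minimizer can be computed in time polynomial in the input length with exponent $O(m^2d)$, and this order is optimal under the exponential time hypothesis. Thus the exponent is quadratic in $m$, already in the plane, whereas it is at most linear in $m$ for K-means, which is the case $N=1$.
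\end{abstract}

\section{Introduction}\label{sec1}

D2-clustering \cite{Li08,Ye17} represents each cluster of discrete probability distributions by a centroid under the $\ell_2$-Wasserstein distance. An unrestricted barycenter of $N$ distributions with $n_1,\ldots,n_N$ support points may need $\sum_t n_t-N+1$ points \cite{ABM16}. In practice one therefore fixes a small number $m$, and optimizes over the locations and the weights of $m$ points \cite{CD14,Ye17}. Qian and Pan \cite{QP} proposed an inexact proximal alternating minimization (iPAM) method for this nonconvex problem and analyzed its convergence to a critical point. Their method is designed for the regime in which $m$ and the dimension $d$ are small, while $N$ or the $n_t$ are large. In their experiments, different solvers started at the same point stop at different objective values. This suggests a question about the model itself. In that regime, how many critical values can there be, and what does it cost to find the best one?

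For $N=1$ the model is weighted K-means with $m$ centers. It is NP-hard if $d=2$ and $m$ varies \cite{MNV12}, or if $m=2$ and $d$ varies \cite{ADHP09}. On the other hand, Inaba, Katoh and Imai \cite{IKI94} showed that $n$ points have only $n^{O(md)}$ Voronoi partitions, which bounds both the number of locally minimal values and the running time. With several distributions, each one is divided by its own power diagram, and the same argument gives an exponent that grows with $N$.

For the unrestricted barycenter, Altschuler and Boix-Adser\`a \cite{AB21} gave a polynomial algorithm in fixed dimension; see also W\"arns\"ater, Ringh and Karlsson \cite{WRK26}. These methods solve a linear program (LP) and do not allow $m$ to be prescribed. When $m$ is prescribed as part of the input, Borgwardt and Patterson \cite{BP21} proved NP-hardness for three distributions in the plane, and Cheng et al.\ \cite{CMSD26} recently studied approximation algorithms through fair K-means. For fixed $m$ and $d$ and unbounded $N$, we know of no earlier exact polynomial algorithm, nor of a lower bound that exceeds the K-means exponent.

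This paper determines the order of the exponent for both parts of the question. Let $n=\max_t n_t$. We prove that there are at most $(N(2mn)^m+1)^{(m-1)(d+1)}$ critical values, and we give an exact algorithm whose running time is polynomial with exponent $O(m^2d)$ (Theorem \ref{thm-upper}). One might expect the additional factor $m$, compared with K-means, to be a loss in the analysis. Our main results show that it is real. For all fixed $m\ge8$ and $d\ge2$ there are instances with $(Nn^m)^{\Omega(md)}$ local minimizers of distinct values (Theorem \ref{thm-count}). Moreover, under the exponential time hypothesis (ETH), every exact algorithm has exponent $\Omega(m^2d)$ (Theorem \ref{thm-eth}).

The factor $m$ arises as follows. Half of the support points form a planar network, in which the transport plan of a single distribution can count up to $n^{\Omega(m)}$. Small displacements of the other half store $\Omega(md)$ numbers. Each distribution has its own plan, so all of them can use the same network at once, and every stored number can be resolved into $\Omega(m)$ digits.

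Several ingredients are classical. The upper bound uses an arrangement of hyperplanes normal to edge directions, as in the convex maximization method of Onn and Rothblum \cite{OR04}; a second arrangement is needed here because the weights are unknown. Our network is a version of Zadeh's network \cite{Zadeh73} with many parallel arcs. Disser and Skutella \cite{DS18} used such networks to encode NP-hard problems. Cancelling a polyhedral parabola against a concave quadratic is in the spirit of Pardalos and Vavasis \cite{PV91}, and encoding assignments by residues goes back to Stockmeyer and Meyer \cite{SM73}.

Section \ref{sec2} describes the model and the standard facts that we use. Section \ref{sec3} proves the upper bounds. Section \ref{sec4} realizes a class of piecewise quadratic programs as barycenter problems, and Section \ref{sec5} derives the two lower bounds from this construction.

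\section{Notation and preliminaries}\label{sec2}

We write $[k]=\{1,\ldots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\be_1,\be_2,\ldots$ for the coordinate vectors, and $\Delta$ for the probability simplex in $\R^m$, where $m\ge2$. The function $\delta_S$ equals $0$ on the set $S$ and $+\infty$ elsewhere. Running times refer to rational data of total binary length $L$.

\subsection{Barycenter model and critical points}\label{sec2.1}

For $t\in[N]$, let $P^t$ be a probability distribution with masses $b_j^t>0$ at the points $a_j^t\in\R^d$, $j\in[n_t]$, where $n_t\le n$. Let $\Pi_t(w)$ be the set of nonnegative $m\times n_t$ matrices with row sums $w$ and column sums $b^t$. Let $\cX$ be the polytope of all $\cZ=(Z^1,\ldots,Z^N)$ such that $Z^t\in\Pi_t(w)$ for one common $w\in\Delta$. The model of \cite{QP} is
\begin{equation}\label{model}
 \min_{\cZ,\;x\in\R^{md}}\ \Psi(\cZ,x):=f(\cZ,x)+\delta_{\cX}(\cZ),\qquad
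 f(\cZ,x):=\frac1N\sum_{t,i,j}Z_{ij}^t\|x_i-a_j^t\|^2 .
\end{equation}
We omit the variable $w$ since it is determined by $\cZ$. The optimal value is the minimum of $\frac1N\sum_tW^2(Q,P^t)$ over the distributions $Q$ with at most $m$ support points, where $W$ is the $\ell_2$-Wasserstein distance. Define
\[
 \cS(x):=\mathop{\arg\min}_{\cZ\in\cX}f(\cZ,x),\qquad V(\cZ):=\min_x f(\cZ,x).
\]
Since $f$ is smooth and convex in each block, the condition $0\in\partial\Psi$ takes the following form (compare \cite[Lemma 2]{QP}).

\begin{definition}
A pair $(\cZ,x)$ is a critical point if $\cZ\in\cS(x)$ and $f(\cZ,x)=V(\cZ)$. In this case $f(\cZ,x)$ is called a critical value.
\end{definition}

\begin{lemma}\label{lem-basic}
\begin{itemize}
\item[(i)] Two critical points $(\cZ,x)$ and $(\cZ',x')$ with $\cS(x)=\cS(x')$ have the same value.
\item[(ii)] Put $M_i:=\sum_{t,j}Z_{ij}^ta_j^t$. With the convention $0/0=0$, on $\cX$ we have
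\begin{equation}\label{Phi}
 V(\cZ)=\frac1N\sum_{t,j}b_j^t\|a_j^t\|^2-\frac{\Phi(\cZ)}{N^2},\qquad
 \Phi(\cZ):=\sum_{i=1}^m\frac{\|M_i\|^2}{w_i},
\end{equation}
and $\Phi$ attains its maximum at a vertex of $\cX$.
\item[(iii)] If $\cZ$ is a local minimizer of $V$ on $\cX$ and $f(\cZ,x)=V(\cZ)$, then $(\cZ,x)$ is a local minimizer of $\Psi$, and hence a critical point.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), we have $f(\cZ,x)=f(\cZ',x)\ge f(\cZ',x')$, and the reverse inequality holds by symmetry. For (ii), the minimum over $x_i$ is attained at the centroid $M_i/(Nw_i)$, or anywhere if $w_i=0$. This gives \eqref{Phi}. The function $\Phi$ is convex because each term is the perspective of a squared norm. Part (iii) follows from $f(\cZ',x')\ge V(\cZ')$.
\end{proof}

\subsection{Facts on polyhedra and complexity}\label{sec2.2}

\begin{itemize}
\item[(F1)] A family of $H$ affine functions on $\R^k$ has at most $(2H+1)^k$ sign vectors in $\{-,0,+\}^H$. Indeed, adding one function shows that the maximal number satisfies $c(H,k)\le c(H-1,k)+2c(H-1,k-1)$.
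\item[(F2)] Rational LPs are solvable in polynomial time, and the vertices of a rational polyhedron have length polynomial in that of its defining system \cite{Sch86}. In particular, adding the functions one at a time, one finds a rational point for every sign vector in (F1) by solving $O(H(2H+1)^k)$ LPs.
\item[(F3)] Let $w,b\ge0$ have equal sums. For a set $E$ of pairs $(i,j)$, let $E(I)$ be the set of columns adjacent in $E$ to a set $I$ of rows. There is a nonnegative matrix with marginals $w,b$ and support in $E$ if and only if $\sum_{i\in I}w_i\le\sum_{j\in E(I)}b_j$ for all $I$ \cite{Gale57}.
\item[(F4)] If a linear function $\iota$ is nonnegative on a polytope and vanishes exactly on a nonempty face $\cF$, then ${\rm dist}(\cdot,\cF)\le C\iota$ on the polytope for some constant $C$ \cite{Hof52}.
\item[(F5)] ETH asserts that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$. It implies that, for some $s_0>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{s_0\nu})$ \cite{IPZ01}.
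\end{itemize}

\section{Enumeration method for computing a global minimizer}\label{sec3}

We classify first the locations $x$, and then the weights $w$, by the signs of polynomially many affine functions. Throughout this section, $H:=N(2mn)^m$.

\subsection{Cycle forms and cut forms}\label{sec3.1}

A \emph{cycle form} is a linear function
\[
 x\mapsto\sum_{s=1}^{\ell}\langle x_{i_s}-x_{i_{s+1}},a^t_{j_s}\rangle,\qquad 2\le \ell\le m,\quad i_{\ell+1}=i_1 .
\]
There are at most $2N(mn)^m\le H/2$ cycle forms. They are invariant under a common translation of the $x_i$, so they depend on $(m-1)d$ variables.

A connected spanning bipartite graph $E\subseteq[m]\times[n_t]$ is called \emph{tight} for $(x,t)$ if there are potentials $\phi_i,\omega_j$ such that
\begin{equation}\label{dual}
 \phi_i+\omega_j\ge\langle x_i,a_j^t\rangle\quad\mbox{for all }i,j,
\end{equation}
with equality exactly on $E$. A plan in $\Pi_t(w)$ is \emph{optimal for} $(x,w)$ if it minimizes $\sum_{i,j}Z_{ij}\|x_i-a_j^t\|^2$ over $\Pi_t(w)$.

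\begin{lemma}\label{lem-tight}
\begin{itemize}
\item[(i)] There are at most $(mn)^{m-1}$ tight graphs for $(x,t)$. Their collection depends only on $t$ and on the signs of the cycle forms at $x$.
\item[(ii)] For each $w\in\Delta$, some tight graph supports a plan in $\Pi_t(w)$. Whenever a tight graph $E$ does so, the optimal plans for $(x,w)$ are exactly the plans in $\Pi_t(w)$ supported in $E$, and their cost is given by an affine function of $w$ that depends only on $x$, $t$ and $E$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} If the rows $i,i'$ share a column $j$ in $E$, then $\phi_i-\phi_{i'}=\langle x_i-x_{i'},a_j^t\rangle$. By connectedness, $\phi$ is determined up to a constant by a tree on $[m]$ whose edges are labelled by columns. There are at most $m^{m-2}n^{m-1}$ such trees. In turn $\phi$ determines $\omega_j=\max_i(\langle x_i,a_j^t\rangle-\phi_i)$ and $E$.

To test whether a given connected spanning graph is tight, impose equality in \eqref{dual} on one of its spanning trees. The slack of any other pair is then the cycle form of the cycle that this pair closes with the tree. So the outcome depends only on the signs.

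{\bf(ii)} Optimal plans maximize $\sum_{i,j}Z_{ij}\langle x_i,a_j^t\rangle$. The dual LP minimizes $\langle w,\phi\rangle+\langle b^t,\omega\rangle$ subject to \eqref{dual}. After the normalization $\phi_1=0$ its feasible set contains no line. Hence it has an optimal vertex, whose equality graph is connected and spanning. The assertions follow from duality and complementary slackness.
\end{proof}

Fix a sign vector of the cycle forms. Its \emph{cut forms} are the affine functions of $w$ given by
\[
 w_i\quad(i\in[m])\qquad\mbox{and}\qquad \sum_{j\in E(I)}b_j^t-\sum_{i\in I}w_i,
\]
where $t\in[N]$, $E$ is a tight graph, and $\emptyset\ne I\subsetneq[m]$. Their number is at most $N2^m(mn)^{m-1}\le H/2$.

\begin{lemma}\label{lem-faces}
The number of distinct sets $\cS(x)$, $x\in\R^{md}$, is at most
\begin{equation}\label{count}
 \min\Big\{(H+1)^{(m-1)(d+1)},\ (Nnm^2+1)^{(m-1)(d+N)}\Big\}.
\end{equation}
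\end{lemma}
\begin{proof}
Define the type of $(x,w)$ to be the sign vector of the cycle forms at $x$, together with the sign vector of the corresponding cut forms at $w$. By (F1) there are at most $(H+1)^{(m-1)d}(H+1)^{m-1}$ types.

Let $U_t(x,w)$ be the union of the supports of all optimal plans in $\Pi_t(w)$. We claim that it depends only on the type. By (F3), the type determines which tight graphs support a plan in $\Pi_t(w)$. Choose one of them, say $E$. A pair $(i,j)\in E$ lies in $U_t(x,w)$ exactly when $E$ still supports a plan after $w_i$ and $b_j^t$ are decreased by the same small amount. By (F3), this means that $w_i>0$ and that the cut form of $(E,I)$ is positive whenever $i\notin I$ and $j\in E(I)$. This proves the claim.

Now take $\cZ$ in the relative interior of the face $\cS(x)$, with row sums $w$. Each $Z^t$ is optimal for $(x,w)$, and every tuple of optimal plans for $(x,w)$ belongs to $\cS(x)$. Therefore the support of $Z^t$ equals $U_t(x,w)$. The polytope $\cX$ is defined by equations and $\cZ\ge0$, so these supports determine the face. This gives the first bound.

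For the second bound, dualize the constraints that the $Z^t$ have common row sums. We obtain $\phi^1,\ldots,\phi^N\in\R^m$ such that $\cS(x)$ consists of those $\cZ\in\cX$ for which $Z_{ij}^t>0$ only if $i$ maximizes $\langle x_i,a_j^t\rangle-\phi_i^t$. Thus $\cS(x)$ is determined by the signs of the functions $\langle x_i-x_{i'},a_j^t\rangle-\phi_i^t+\phi_{i'}^t$ with $i<i'$. These are at most $Nnm^2/2$ linear functions of $(m-1)(d+N)$ variables, and (F1) applies.
\end{proof}

\subsection{The algorithm and its analysis}\label{sec3.2}

\begin{algorithm}[H]
\caption{{\bf(Enumeration method for solving \eqref{model})}}\label{alg}
\begin{itemize}
\item[1.] For each sign vector of the cycle forms, find a rational point $x$ realizing it, and list its tight graphs and cut forms.
\item[2.] For each such $x$, list all $w\in\Delta$ that are uniquely determined by $\sum_iw_i=1$ and the vanishing of some $m-1$ cut forms.
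\item[3.] For each listed pair $(x,w)$, compute optimal plans $Z^t\in\Pi_t(w)$, $t\in[N]$, and evaluate $V(\cZ)$.
\item[4.] Return the $\cZ$ with the least value, together with its centroids.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm-upper}
The number of critical values of $\Psi$ is at most \eqref{count}. For rational data, Algorithm \ref{alg} returns a global minimizer of \eqref{model} in time $(N(2mn)^m)^{O(md)}L^{O(1)}$. In particular, for fixed $m$ and $d$ the running time is $O(L^{cm^2d})$, where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{lem-basic}(i) and Lemma \ref{lem-faces}. The running time follows from (F2) and the enumeration of labelled trees in Lemma \ref{lem-tight}(i).

Let $(\cZ^*,x^*)$ be a global minimizer, with weights $w^*$. Step 1 produces a point $x$ with the same tight graphs as $x^*$. Let $C$ be the set of $w\in\Delta$ at which the cut forms have the same signs as at $w^*$. It is the relative interior of a polytope $\overline C$, whose vertices are listed in Step 2.

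For each $t$, choose a tight graph supporting a plan in $\Pi_t(w^*)$. By (F3), it supports a plan in $\Pi_t(w)$ for every $w\in\overline C$. By Lemma \ref{lem-tight}(ii), the total optimal transport cost for $(x^*,w)$ is affine on $\overline C$. It is minimal at the relative interior point $w^*$, so it is constant on $\overline C$.

Let $w$ be a vertex of $\overline C$, and let $\cZ$ be computed for $(x,w)$ in Step 3. By Lemma \ref{lem-tight}(ii), its plans are also optimal for $(x^*,w)$. Hence $V(\cZ)\le f(\cZ,x^*)=\min\Psi$.
\end{proof}

\begin{remark}\label{rem-upper}
{\bf(a)} Consider alternating minimization with LP subproblems, called ALMLP in \cite{QP}, and suppose that it selects the lexicographically least point of $\cS(x)$. The value after a full step depends only on $\cS(x)$, and it decreases strictly until a critical point is reached. So \eqref{count} also bounds the number of steps needed to reach one.

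{\bf(b)} Suppose that all masses and coordinates lie in $B^{-1}\ZZ\cap[-1,1]$. By Cramer's rule, each $w$ in Step 2 has a common denominator $B\delta$ with $\delta\le m!$. Basic optimal plans have the same denominator, so the entries of the $M_i$ lie in $(B^2\delta)^{-1}\ZZ\cap[-N,N]$. For fixed $m$ and $d$, trying all such weights and the corresponding centroids takes time $(NB)^{O(md)}$. Thus an exponent of order $m^2d$ can be necessary only for data given to high precision.
\end{remark}

\section{Realization of ladder programs as barycenter problems}\label{sec4}

From now on $m\ge8$ and $d\ge2$. We put
\begin{equation}\label{rpD}
 r:=\lfloor m/4\rfloor,\qquad p:=m-2r-2,\qquad D:=p(d-1),
\end{equation}
so that $r\ge 2$, $r-1\ge m/11$ and $D\ge md/8$.

\subsection{A network with periodic cost}\label{sec4.1}

\begin{definition}
Let $\psi:\ZZ\to\{0,1\}$ be even and $q$-periodic. The function $h:\R\to\R$ that interpolates $k\mapsto k^2+\psi(k)$ linearly between consecutive integers is called a \emph{profile} of period $q$.
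\end{definition}

A profile is even and satisfies $h(y)\ge y^2$. It is convex, because the second differences of $\psi$ are at least $-2$. For every multiple $K$ of $q$,
\begin{equation}\label{shift}
 h(2K\pm y)=h(y)\pm4Ky+4K^2 .
\end{equation}
Hence $h(y)-2Ky$ is symmetric about $K$, and $2K\in\partial h(K)$. Since also $0\in\partial h(0)$, every point of $[0,K]$ has a subgradient in $[0,2K]$.

A \emph{ladder} with $\ell$ levels is a directed network on the nodes $\sigma_1,\tau_1,\ldots,\sigma_\ell,\tau_\ell$ in which every arc joins $\sigma_1$ to $\tau_1$, or joins two nodes with consecutive indices. Parallel arcs are allowed, and each arc has a capacity and a cost per unit of flow.

\begin{lemma}\label{lem-ladder}
Let $h$ be a profile of period $q$, let $J,\ell\ge1$ be integers, and put $K_\ell:=q(2J)^{\ell-1}$. There is a ladder with $\ell$ levels and $q+4J(\ell-1)$ arcs in which the values of the flows from $\sigma_\ell$ to $\tau_\ell$ fill $[0,K_\ell]$, and the least cost of a flow of value $y$ is $h(y)-h(0)$.
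\end{lemma}
\begin{proof}
For $\ell=1$, take $q$ arcs $\sigma_1\to\tau_1$ of capacity $1$ and costs $h(k+1)-h(k)$, $0\le k<q$. The assertion follows from convexity.

For $\ell>1$, write $K=K_{\ell-1}$ and add four bundles to the ladder with $\ell-1$ levels. Each bundle has $J$ parallel arcs of capacity $K$, indexed by $0\le j<J$:
\[
\begin{array}{ll}
 \sigma_\ell\to\sigma_{\ell-1}\ \mbox{ and }\ \tau_{\ell-1}\to\tau_\ell, &\mbox{with costs }2jK;\\[2pt]
 \sigma_\ell\to\tau_{\ell-1}\ \mbox{ and }\ \sigma_{\ell-1}\to\tau_\ell, &\mbox{with costs }2(j+1)K.
\end{array}
\]
Let $A(s)$ and $B(s)$ be the least costs of sending $s$ units through a bundle of the first and of the second kind. These functions are convex, equal $+\infty$ outside $[0,JK]$, and on $[jK,(j+1)K]$ are given by
\[
 A(s)=2jKs-j(j+1)K^2,\qquad B(s)=2(j+1)Ks-j(j+1)K^2 .
\]
Consider a flow of value $y$, so that $0\le y\le 2JK$. Its restriction to the smaller ladder is a flow of some value $g\in[0,K]$. By conservation, the two bundles of the first kind carry $(y+g)/2$ on average, and those of the second kind carry $(y-g)/2$ on average. Replacing the bundle flows by these averages preserves feasibility and does not increase the cost. The least cost is therefore
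\begin{equation}\label{recur}
 \min_{0\le g\le K}\ h(g)-h(0)+2A\Big(\frac{y+g}{2}\Big)+2B\Big(\frac{y-g}{2}\Big).
\end{equation}
Write $y=2jK+g_0$ or $y=2(j+1)K-g_0$, with $0\le j<J$ and $g_0\in[0,K]$. Choose $\eta\in\partial h(g_0)\cap[0,2K]$. In the first case,
\[
 2jK\in\partial A(jK+g_0),\qquad 2jK+\eta\in\partial B(jK).
\]
In the second case,
\[
 2(j+1)K-\eta\in\partial A((j+1)K),\qquad 2(j+1)K\in\partial B((j+1)K-g_0).
\]
In both cases $0$ is a subgradient of the objective of \eqref{recur} at $g_0$. The minimum is accordingly $h(g_0)-h(0)+4jKg_0+4j^2K^2$ or $h(g_0)-h(0)-4(j+1)Kg_0+4(j+1)^2K^2$. By \eqref{shift}, it equals $h(y)-h(0)$.
\end{proof}

\subsection{Embedding the networks}\label{sec4.2}

A \emph{ladder program} is a problem of the form
\begin{equation}\label{program}
 \min_{y\in Y}\ G(y):=\sum_{t=1}^T\big[\lambda_th_t(y_t)+\mu_ty_t\big]-\Big\|\sum_{t=1}^Ty_tv_t\Big\|^2,
 \qquad Y:=\prod_{t=1}^T\big[0,\,q_t(2J)^{r-1}\big].
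\end{equation}
Here $h_t$ is a profile of period $q_t$, and $\lambda_t>0$, $\mu_t\in\R$ and $v_t\in\R^D$ are rational. The size of the program is $m+d+J+\sum_tq_t$ plus the binary length of these rational data.

\begin{proposition}\label{prop-real}
Given a ladder program, an integer $N>T$ and a rational $\varepsilon>0$, there are a rational instance of \eqref{model} with $n<\max_tq_t+m(J+2)$, and rational numbers $V_0$ and $\vartheta>0$, such that $\widetilde\Psi:=(\Psi-V_0)/\vartheta$ has the following properties.
\begin{itemize}
\item[(i)] $|\min\widetilde\Psi-\min_YG|\le\varepsilon$.
\item[(ii)] Let $\mathbb B$ be a closed ball of positive radius centered at $y^*\in Y$. If $G\ge G(y^*)$ on $Y\cap\mathbb B$ and $G>G(y^*)+2\varepsilon$ on $Y\cap\partial\mathbb B$, then $\widetilde\Psi$ has a local minimizer with value within $\varepsilon$ of $G(y^*)$.
\end{itemize}
An instance satisfying (i) can be computed, together with $V_0$ and $\vartheta$, in time polynomial in $N$, the size of the program and the length of $\varepsilon$.
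\end{proposition}
\begin{proof}
Below, ``poly'' denotes a polynomial in the three quantities just named, with absolute degree and coefficients.

\medskip\noindent{\bf Step 1: networks.}
For each $t\in[T]$, take the ladder of Lemma \ref{lem-ladder} for $h_t$ with $r$ levels, and multiply its costs by $\lambda_t$. Close it by a return path
\[
 \tau_r\to\zeta_0\to\zeta_1\to\cdots\to\zeta_{p+1}\to\sigma_r
\]
of capacity $q_t(2J)^{r-1}$, whose first arc has cost $\mu_t$ and whose other arcs have cost $0$. The $T$ networks have the same $2r+p+2=m$ nodes, which we identify with $[m]$, but each has its own arcs. Let $z=(z_e)$ denote a choice of a feasible circulation in each network, and let $y_t(z)$ be the flow on the $t$th return path. With $c_e$ the cost of the arc $e$, put
\[
 \widehat G(z):=\sum_ec_ez_e+\sum_t\lambda_th_t(0)-\Big\|\sum_ty_t(z)v_t\Big\|^2 .
\]
By Lemma \ref{lem-ladder}, $y(z)$ ranges over $Y$ and
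\begin{equation}\label{fiber}
 G(y)=\min\{\widehat G(z)\ |\ y(z)=y\}.
\end{equation}

\noindent{\bf Step 2: sites and base points.}
Let $\Gamma$ be a large integer. We place each node $i$ at a \emph{site} $s_i\in\R^d$. Put $g_\ell=\be_1$ if $r-\ell$ is even and $g_\ell=\be_2$ otherwise, and let $\xi_\kappa=-r+2r\kappa/(p+1)$. The sites of $\sigma_\ell$, $\tau_\ell$ and $\zeta_\kappa$ are, respectively,
\[
 \ell g_\ell,\qquad-\ell g_\ell,\qquad \xi_\kappa\be_1+\Gamma^2\be_2 .
\]
Split $v_t$ into blocks $v_{t,1},\ldots,v_{t,p}\in\R^{d-1}$, regarded as vectors of $\R^d$ orthogonal to $\be_1$. Each arc $e$ of the $t$th network receives a \emph{base point} $\bar a_e$ according to the following table, in which $\epsilon,\epsilon'\in\{\pm1\}$.
\[
\begin{array}{l|l}
 \mbox{arc}&\mbox{base point}\\ \hline
 \sigma_1\to\tau_1&0\\
 \mbox{between the sites }\epsilon\ell g_\ell\mbox{ and }\epsilon'(\ell-1)g_{\ell-1}&(\ell-\frac12)(\epsilon g_\ell+\epsilon'g_{\ell-1})\\
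 \tau_r\to\zeta_0&\Gamma^2(-\be_1+\frac12\be_2)\\
 \zeta_{p+1}\to\sigma_r&\Gamma^2(\be_1+\frac12\be_2)\\
 \zeta_\kappa\to\zeta_{\kappa+1},\ 0\le\kappa\le p&\frac12(\xi_\kappa+\xi_{\kappa+1})\be_1+\Gamma^2\be_2+\Gamma\sum_{1\le\kappa'\le\kappa}v_{t,\kappa'}
\end{array}
\]
For large $\Gamma$, the sites nearest to $\bar a_e$ are exactly the two ends of $e$. This is clear in the first row. In the second row, the nearer site of level $\ell'$ has squared distance $(\ell-\frac12)^2+(\ell'-\ell+\frac12)^2$, and the $\zeta_\kappa$ are far away. In the third and fourth rows, both ends have squared distance $\frac54\Gamma^4-2r\Gamma^2+r^2$. The other sites on their two horizontal lines are farther, and the sites $\pm\ell\be_2$ have squared distance at least $\frac54\Gamma^4-r\Gamma^2$. In the last row, the two ends are the nearest of the $\zeta$'s and lie at distance $O(\Gamma)$, while the ladder lies at distance $\Gamma^2-O(\Gamma)$.

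\medskip\noindent{\bf Step 3: distributions.}
Let $U$ be one plus the sum of all capacities. Set $\bar w_i=U$ for the nodes $\zeta_1,\ldots,\zeta_p$ and $\bar w_i=U\Gamma^3$ for all other nodes. We define measures of common total mass $\Omega=\sum_i\bar w_i$. Normalizing them only divides $\Phi$ by $\Omega$, so we work with the unnormalized masses. Let $\Lambda$ be a second large integer.

The measure $P^0$ has mass $\bar w_i$ at $\Lambda s_i$ for each $i\in[m]$. For $t\in[T]$, the measure $P^t$ has one point $\bar a_e+\Lambda^{-1}\tilde a_e$ for each arc $e$ of the $t$th network, with mass equal to the capacity of $e$. The offsets $\tilde a_e$ are chosen in Step 4, independently of $\Lambda$. In addition, $P^t$ has a point at each site $s_i$, whose mass is $\bar w_i$ minus the total capacity leaving $i$ in that network. This mass is positive, and we regard the point as having base point $s_i$ and offset $0$. Thus $P^t$ has $q_t+4J(r-1)+(p+3)+m<q_t+m(J+2)$ points. The remaining $N-T-1$ measures are concentrated at the origin. Their plans are determined by $w$ and do not contribute to $\Phi$, so we ignore them.

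Write $\bar a_j^t$ for the base points of $P^t$, and define two nonnegative linear functions on $\cX$:
\[
 \iota_2(\cZ):=\sum_{i,j}Z^0_{ij}\|s_i-s_j\|^2,\qquad
 \iota_1(\cZ):=\sum_{t=1}^T\sum_{i,j}Z_{ij}^t\Big(\|s_i-\bar a_j^t\|^2-\min_{i'}\|s_{i'}-\bar a_j^t\|^2\Big).
\]
Let $\cF$ be the face on which both vanish. On $\cF$, the matrix $Z^0$ is diagonal and $w=\bar w$. A point at a site is assigned to that site, and the point of an arc $e$ is divided between the ends of $e$. Let $z_e$ be the part assigned to the head. The row sums equal $\bar w$ exactly when flow is conserved in every network. We may therefore identify $\cF$ with the nonempty set of all $z$ from Step 1.

The polytope $\cX$ does not depend on $\Lambda$. We have $M_i=\Lambda A_i+B_i+\Lambda^{-1}C_i$, where the linear functions $A_i,B_i,C_i$ of $\cZ$ collect the contributions of $P^0$, of the base points and of the offsets. Hence $\Phi=\sum_{k=-2}^2\Lambda^k\Phi_k$, where the $\Phi_k$ do not depend on $\Lambda$ and
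\[
 \Phi_2=\sum_i\frac{\|A_i\|^2}{w_i},\qquad
 \Phi_1=2\sum_i\frac{\langle A_i,B_i\rangle}{w_i},\qquad
 \Phi_0=\sum_i\frac{\|B_i\|^2+2\langle A_i,C_i\rangle}{w_i}.
\]
Put $\hat s_i=A_i/w_i$ if $w_i>0$, and $\hat s_i=s_i$ otherwise. Expanding squares gives, for constants $\gamma_1$ and $\gamma_2$,
\begin{align}
 \Phi_2&=\gamma_2-\sum_{i,j}Z^0_{ij}\|\hat s_i-s_j\|^2=\gamma_2-\iota_2+\sum_iw_i\|\hat s_i-s_i\|^2,\label{Phi2}\\
 \Phi_1&=\gamma_1-\iota_1+T\sum_i(w_i-\bar w_i)\|s_i\|^2+2\sum_i\langle\hat s_i-s_i,B_i\rangle .\label{Phi1}
\end{align}
In particular, $\Phi_2=\gamma_2$ and $\Phi_1=\gamma_1$ on $\cF$.

\medskip\noindent{\bf Step 4: the objective on $\cF$.}
On $\cF$ we have $B_i=B_i^0+R_i(z)$, where $B_i^0$ is the value at $z=0$ and
\[
 R_i(z):=\sum_{e\ {\rm entering}\ i}z_e\bar a_e-\sum_{e\ {\rm leaving}\ i}z_e\bar a_e .
\]
Consequently,
\[
 \Phi_0={\rm const}+\sum_i\frac{\|R_i(z)\|^2}{\bar w_i}
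 +2\sum_{e=(i\to i')}z_e\Big[\Big\langle\bar a_e,\frac{B^0_{i'}}{\bar w_{i'}}-\frac{B_i^0}{\bar w_i}\Big\rangle+\langle\tilde a_e,s_{i'}-s_i\rangle\Big].
\]
Choose $\tilde a_e$ to be the multiple of $s_{i'}-s_i$ for which the bracket equals $-\Gamma^2c_e/(2U)$. At the node $i=\zeta_\kappa$ with $\kappa\in[p]$,
\[
 R_i(z)=-\sum_ty_t(z)\Big(\frac{2r}{p+1}\be_1+\Gamma v_{t,\kappa}\Big).
\]
At every other node $R_i(z)=O(\Gamma^2)$ and $\bar w_i=U\Gamma^3$. It follows that
\[
 \Phi_0={\rm const}-\frac{\Gamma^2}{U}\big[\widehat G(z)+O(\Gamma^{-1})\big]\qquad\mbox{uniformly on }\cF.
\]
The implied constants here and in Step 2 are at most $2^{\rm poly}$. So we can fix $\Gamma=2^{\rm poly}$ such that Step 2 is valid and the error in the bracket is at most $\varepsilon/2$. Then $|\Phi_{-1}|$ and $|\Phi_{-2}|$ are at most $2^{\rm poly}$ on $\cF$. Put $\vartheta=\Gamma^2/(UN^2\Omega)$, and let $V_0$ collect the constant terms above and in \eqref{Phi}. For every $\Lambda\ge2^{\rm poly}$ we obtain
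\begin{equation}\label{approx}
 \big|(V-V_0)/\vartheta-\widehat G\big|\le\varepsilon\quad\mbox{on }\cF .
\end{equation}

\noindent{\bf Step 5: proof of (i).}
By (F2), the values of the $\Phi_k$ at the vertices of $\cX$ are rational numbers of length at most poly. Thus, for $\Lambda\ge2^{\rm poly}$, a vertex that maximizes $\Phi$ also maximizes $(\Phi_2,\Phi_1)$ lexicographically among all vertices. Since $\cF$ contains a vertex, \eqref{Phi2} shows that $\Phi_2=\gamma_2$ at the maximizer.

Each row of $Z^0$ then has at most one nonzero entry. There are $m$ rows and $m$ nonzero columns, so $Z^0$ is diagonal after the support points of the barycenter are relabelled. Now $\Phi_1=\gamma_1-\iota_1$ by \eqref{Phi1}, which forces $\iota_1=0$. Hence $\min_{\cX}V=\min_{\cF}V$, and (i) follows from \eqref{fiber} and \eqref{approx}. With $\Lambda=2^{\rm poly}$, the whole construction takes polynomial time.

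\medskip\noindent{\bf Step 6: proof of (ii).}
In this step the constants do not depend on $\Lambda$. In a fixed neighborhood of $\cF$ in $\cX$, the weights are bounded away from zero, and both $w-\bar w$ and $\hat s_i-s_i$ are $O(\iota_2)$. After shrinking the neighborhood, \eqref{Phi2} and \eqref{Phi1} give $\Phi_2\le\gamma_2-\iota_2/2$ and $\Phi_1\le\gamma_1-\iota_1+C\iota_2$. The functions $\Phi_0,\Phi_{-1},\Phi_{-2}$ are Lipschitz there. Let $\cZ'$ be the point of $\cF$ nearest to $\cZ$. By (F4),
\[
 \Phi(\cZ)-\Phi(\cZ')\le-\Big(\frac{\Lambda^2}{2}-C\Lambda\Big)\iota_2(\cZ)-\Lambda\iota_1(\cZ)+C'\big(\iota_1(\cZ)+\iota_2(\cZ)\big),
\]
which is nonpositive for large $\Lambda$. For such $\Lambda$, every local minimizer of $V$ on $\cF$ is a local minimizer on $\cX$.

Finally, minimize $V$ over the compact set $\{z\in\cF\,|\,y(z)\in\mathbb B\}$. By \eqref{fiber} and \eqref{approx}, the minimum of $(V-V_0)/\vartheta$ is within $\varepsilon$ of $G(y^*)$, and it is not attained where $y(z)\in\partial\mathbb B$. A minimizer is therefore a local minimizer of $V$ on $\cF$, and so on $\cX$. Lemma \ref{lem-basic}(iii) completes the proof.
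\end{proof}

\section{Lower bounds}\label{sec5}

We apply Proposition \ref{prop-real} to two ladder programs. The numbers $r$ and $D$ are still those of \eqref{rpD}.

\subsection{Number of local minimizers}\label{sec5.1}

\begin{theorem}\label{thm-count}
Let $m\ge8$, $d\ge2$, $N\ge2$ and $n\ge3m$, and put $D':=\min\{N-1,D\}$. There are $N$ distributions in $\R^d$, each with at most $n$ support points, for which $\Psi$ has at least
\[
 \bigg(\Big\lfloor\frac{N-1}{D'}\Big\rfloor\Big(\frac{n}{3m}\Big)^{r-1}\bigg)^{D'}
\]
local minimizers with pairwise distinct values.
\end{theorem}
\begin{proof}
Put $S=\lfloor(N-1)/D'\rfloor$, $J=\lfloor n/(3m)\rfloor$ and $K=(2J)^{r-1}$. Then $K\ge(n/(3m))^{r-1}$ and $m(J+2)\le n$. We use $T=SD'$ variables $y_{\kappa s}\in[0,K]$, with $\kappa\in[D']$ and $s\in[S]$. Each has the profile $h$ of period $1$ given by $\psi\equiv0$. Thus $h(y)-y^2=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. Let $u_{\kappa s}=y_{\kappa s}-s/S$, let $\bar u_\kappa$ be the mean of $u_{\kappa1},\ldots,u_{\kappa S}$, and define
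\[
 G(y):=S\sum_{\kappa,s}\Big[h(y_{\kappa s})-y_{\kappa s}^2+(u_{\kappa s}-\bar u_\kappa)^2\Big].
\]
This differs from $S\sum_{\kappa,s}h(y_{\kappa s})-\|\sum_{\kappa,s}y_{\kappa s}\be_\kappa\|^2$ by an affine function. Up to a constant, it therefore has the form \eqref{program}.

Consider the integer points $y^*\in Y$ such that, for every $\kappa$, the numbers $u_{\kappa1},\ldots,u_{\kappa S}$ are $S$ consecutive multiples of $1/S$ in some order. There are $(SK+1)^{D'}$ such points. At each of them $2|u_{\kappa s}-\bar u_\kappa|\le1-1/S$. The sum of the terms $(u_{\kappa s}-\bar u_\kappa)^2$ is convex, with partial derivatives $2(u_{\kappa s}-\bar u_\kappa)$. So for $\|\eta\|_\infty\le1$,
\[
 G(y^*+\eta)-G(y^*)\ge\|\eta\|_1-S\|\eta\|^2 .
\]
These points thus remain strict local minimizers after a small linear function is added to $G$. Choose a rational one that makes their values distinct. For sufficiently small $\varepsilon$, the values differ by more than $2\varepsilon$, and each point satisfies the hypothesis of Proposition \ref{prop-real}(ii). The conclusion follows.
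\end{proof}

\begin{remark}
{\bf(a)} For fixed $m,d$ and $N>D$, Theorems \ref{thm-upper} and \ref{thm-count} place the largest number of critical values, and of locally minimal values, between constant multiples of
\[
 (Nn^{m/11})^{md/8}\qquad\mbox{and}\qquad(Nn^m)^{(m-1)(d+1)} .
\]
If $N\ge d$ is fixed as well, the exponent of $n$ lies between $\frac1{88}m\min\{N,md\}$ and $2m\min\{N,md\}$. So the exponent grows in proportion to $N$ until $N$ is of order $md$, and then saturates.

{\bf(b)} Every critical point is a fixed point of the iPAM method with exactly solved subproblems, whatever the proximal parameters are. Each value in Theorem \ref{thm-count} is therefore a possible outcome of that method.
\end{remark}

\subsection{Running time of exact algorithms}\label{sec5.2}

A binary constraint satisfaction problem (CSP) with $k$ variables and domain $\{0,\ldots,B-1\}$ is given by a relation $\mathcal R_{ij}$ on the domain for each pair $1\le i<j\le k$. It is satisfiable if some assignment satisfies all the relations.

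\begin{lemma}\label{lem-csp}
Let $k=(r-1)D$. Satisfiability of a binary CSP with $k$ variables and domain size $B$ reduces, in time $(kB)^{O(1)}$, to comparing the optimal value of an instance of \eqref{model} with parameters $m,d$ with a rational number. The exponent of the reduction is absolute, and $N\le k^2+1$.
\end{lemma}
\begin{proof}
Let $\pi_1,\ldots,\pi_k$ be the first $k$ primes larger than $2B$, and let $P=\pi_k$. By Chebyshev's estimate, $P\le(kB)^{O(1)}$. The function
\[
 \rho_i(y):=\min\{B-1,\,{\rm dist}(y,\pi_i\ZZ)\},\qquad y\in\ZZ,
\]
is even and $\pi_i$-periodic, and it maps onto the domain. Fix a map $\kappa:[k]\to[D]$ that takes each value $r-1$ times. A vector $u\in\ZZ^D$ encodes the assignment $i\mapsto\rho_i(u_{\kappa(i)})$. By the Chinese remainder theorem, every assignment is encoded by some $u\in\ZZ^D\cap[0,P^{r-1}]^D$.

We define $T=k(k-1)+D\le k^2$ terms. Each has an integer vector $g_t$, an integer $\theta_t$, a weight $\lambda_t$, and a profile $h_t$ given by a function $\psi_t$. Put $\lambda=1/(4k^2P^2)$.
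\begin{itemize}
\item For each $i<j$, take $g_t=\pi_j\be_{\kappa(i)}+\pi_i\be_{\kappa(j)}$, $\theta_t=0$ and $\lambda_t=\lambda$. Let $\alpha$ be an inverse of $\pi_j$ modulo $\pi_i$, and $\beta$ an inverse of $\pi_i$ modulo $\pi_j$. Set $\psi_t(y)=0$ if $(\rho_i(\alpha y),\rho_j(\beta y))\in\mathcal R_{ij}$, and $\psi_t(y)=1$ otherwise. This function is even and has period $q_t=\pi_i\pi_j$.
\item For each $i<j$, take also $g_t=\pi_j\be_{\kappa(i)}-\pi_i\be_{\kappa(j)}$, $\theta_t=P^r$, $\lambda_t=\lambda$ and $\psi_t\equiv0$.
\item For each $\ell\in[D]$, take $g_t=\be_\ell$, $\theta_t=0$ and $\psi_t\equiv0$, with a weight chosen below.
\end{itemize}
For a term of the first kind and $y=\langle g_t,u\rangle$ with $u\in\ZZ^D$, we have $\alpha y\equiv u_{\kappa(i)}\pmod{\pi_i}$ and $\beta y\equiv u_{\kappa(j)}\pmod{\pi_j}$, also when $\kappa(i)=\kappa(j)$. Hence $\psi_t(y)=0$ exactly when the assignment encoded by $u$ satisfies $\mathcal R_{ij}$.

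The sum of $\lambda_tg_tg_t^{\mathbb T}$ over the first two kinds is diagonal, with entries in $\lambda\ZZ\cap[0,\frac12]$. So we can choose positive weights in $\lambda\ZZ$ for the third kind such that $\sum_t\lambda_tg_tg_t^{\mathbb T}=I$. Take $J=P^2$, so that $Y\supseteq[0,2P^r]^T$, and define
\begin{align}
 G(y)&:=\sum_t\lambda_t\big[h_t(y_t)-y_t^2+(y_t-\theta_t)^2\big]-\Big\|\sum_t\lambda_t(y_t-\theta_t)g_t\Big\|^2\label{G1}\\
 &\phantom{:}=\sum_t\lambda_t\big[h_t(y_t)-y_t^2\big]+\min_{u\in\R^D}\sum_t\lambda_t\big(y_t-\theta_t-\langle g_t,u\rangle\big)^2 .\label{G2}
\end{align}
Up to a constant, \eqref{G1} is a ladder program with $v_t=\lambda_tg_t$ and size $(kB)^{O(1)}$. It is concave on every unit cell of $Y$, so its minimum is attained at an integer point. By \eqref{G1} this minimum lies in $\lambda^2\ZZ$, and by \eqref{G2} it is nonnegative.

Suppose that $G(y)=0$ at an integer point. By \eqref{G2}, all $\psi_t(y_t)$ vanish and $y_t=\theta_t+\langle g_t,u\rangle$ for some $u$. The terms of the third kind show that $u$ is integral, so it encodes a satisfying assignment. Conversely, if $u\in\ZZ^D\cap[0,P^{r-1}]^D$ encodes a satisfying assignment, then $y_t=\theta_t+\langle g_t,u\rangle$ defines a point of $[0,2P^r]^T$ with $G(y)=0$.

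Thus $\min_YG=0$ if the CSP is satisfiable, and $\min_YG\ge\lambda^2$ otherwise. Proposition \ref{prop-real}(i), with $N=T+1$ and $\varepsilon=\lambda^2/3$, gives the reduction.
\end{proof}

\begin{theorem}\label{thm-eth}
Assume ETH. There is a constant $\delta>0$ such that the following holds for every fixed $m\ge8$ and $d\ge2$. If the optimal value of \eqref{model} can be computed in time $O(L^\gamma)$, where $\gamma\ge1$, then $\gamma\ge\delta m^2d$.
\end{theorem}
\begin{proof}
Let $k=(r-1)D$, so that $k\ge2$ and $k\ge m^2d/88$. Given a graph with $\nu$ vertices, divide the vertices into $k$ groups of size $\lceil\nu/k\rceil$, adding isolated vertices if necessary. Introduce one variable for each group, whose $B=3^{\lceil\nu/k\rceil}$ values are the colorings of that group. Let $\mathcal R_{ij}$ consist of the pairs that properly color the union of the groups $i$ and $j$. This CSP is satisfiable exactly when the graph is 3-colorable.

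Since $k$ is fixed, Lemma \ref{lem-csp} lets us decide 3-colorability in time $O(2^{c\gamma\nu/k})$ with an absolute constant $c$. By (F5), $c\gamma/k>s_0$, and we may take $\delta=s_0/(88c)$.
\end{proof}

\begin{remark}
{\bf(a)} Finding a $k$-clique is a binary CSP. So Lemma \ref{lem-csp} also shows that \eqref{model} is W[1]-hard with parameter $m$ when $d=2$, and with parameter $d$ when $m=8$.

{\bf(b)} The assumption $d\ge2$ is necessary. On the line, $W$ is the $L^2$ distance between quantile functions. The problem is then weighted K-means for the distribution whose quantile function is the average of the given ones, and dynamic programming solves it in time polynomial in $m$ and $L$.
\end{remark}

\section{Conclusions}\label{sec6}

We have shown that the barycenter problem with $m$ unknown supports in $\R^d$ has polynomially many critical values, and is exactly solvable in polynomial time, once $m$ and $d$ are fixed. For $m\ge8$ and $d\ge2$ both exponents have order $m^2d$, unconditionally for the number of values and under ETH for the running time. The enumeration method is of theoretical interest and is not meant to replace local solvers such as iPAM. We have not determined the leading constants of the exponents. Our hard instances use masses of very different sizes, and it remains open whether the quadratic dependence on $m$ persists when every input distribution is uniform on its support.

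\end{document}
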